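# How Many Cooks Can Share Every Role?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michail and Spirakis measure the *symmetry* of a population protocol by the number of nodes that share its rarest state, along the schedule that keeps this number highest. They show that counting to $x$ has symmetry $\Theta(N_{min})$, where $N_{min}$ is the symmetry of the initial configuration. The constant in their bound is $2/(3x)$. We ask: *"What is the best constant, and must it vanish as the predicate gets harder?"* Let $\theta(N)=5/16$ for odd $N$ and $\theta(N)=7/22$ for even $N$. We prove that (i) every predicate that can be stably computed with symmetry tending to infinity can be stably computed with symmetry $\theta(N_{min})N_{min}-O(1)$, where only the additive term depends on the predicate, and (ii) for every $x$ above an absolute constant, every protocol that counts to $x$ has symmetry at most $\theta(N_{min})N_{min}$ for all sufficiently large $N_{min}$. Hence the optimal symmetry of counting to a large threshold is determined up to an additive constant. Its leading term depends on the parity of $N_{min}$, but not on the threshold.

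**Keywords:** population protocol, symmetry, symmetry breaking, parallelism, counting, rounding

## 1 Introduction

The proverb about too many cooks has a well-known rival: *"Many hands make light work."* This paper determines where the truth lies between the two for a basic distributed task. A large population of anonymous nodes must find out whether at least $x$ of them have input 1, and every role that is being played should be played by as many nodes as possible. How many can that be?

The question belongs to a framework of Michail and Spirakis [MS16]. They identify the role of a node in a population protocol with its state, and they call the multiplicity of the rarest state present the *symmetry* of a configuration. A protocol has symmetry at least $k$ on an input if some schedule of parallel interactions takes it to stability without going below $k$. The protocol must still be correct under every fair schedule. They prove that parity admits only bounded symmetry. On the other hand, their protocol *Count-to-$x$* has symmetry at least
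$$\tfrac23\lfloor N_{min}/x\rfloor-\tfrac{x-1}{3},$$
and they obtain a similar bound for all threshold predicates with positive coefficients.

These bounds have the best possible order of growth, but their constants decay with the threshold. For *Count-to-$x$* the decay is real. That protocol gathers the inputs into partial sums. Just before it first reaches $x$, some node holds a sum of at least $x/2$, and at most $2n/x$ of the $n$ nodes can hold the same sum. One might expect every protocol to behave like this, with evidence about $x$ nodes concentrated in about one node out of $x$.

We show that no such concentration is needed. However large $x$ is, every role can be shared by $5/16$ of $N_{min}$ nodes, up to an additive constant. The same holds for every predicate whose symmetry can tend to infinity. For large $x$, the fraction $5/16$ cannot be improved.

### 1.1 Our Approach

Put
$$\theta(N)=\begin{cases}5/16&\text{if $N$ is odd,}\\ 7/22&\text{if $N$ is even.}\end{cases}$$
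Both values lie slightly below $1/3$. If all $n$ nodes have the same input, an execution with symmetry close to $\theta(n)n$ has at most three states present at a time. When there are three, their multiplicities are almost equal.

Our protocol obtains evidence that the population is large from the *differences* between these multiplicities. A sequence of $j$ rebalancing moves can be completed only if a certain difference is divisible by $2^j$. A population of fewer than $2^j$ nodes must therefore be split into three exactly equal parts. Between two such sequences we place a *gate*: a step that is possible when the parts are in proportion $5:5:6$, and impossible when they are equal on both sides. A second gate works at $7:7:8$, but it requires every node to interact at once. This is where parity enters.

For the upper bound we show that there are no better gates. Any step with symmetry above $\theta(n)n$ can be *rounded*, so that all proportions become $1/3$, $1/2$, $2/3$ or $1$. A population whose size is an absolute constant can then imitate the whole execution, and it must give the same answer.

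Section 2 contains the definitions and two basic facts. Section 3 proves that every predicate computable with symmetry tending to infinity is computable with symmetry $\theta(N_{min})N_{min}-O(1)$ (Corollary 7). Section 4 proves the matching upper bound for counting to any sufficiently large threshold (Corollary 11). Section 5 lists open questions. Appendices A and B contain the two deferred proofs.

### 1.2 Further Related Work

Population protocols were introduced in [AADFP06], and they compute exactly the semilinear predicates [AAER07]. Counting to $x$ has since been studied in terms of the number of states [BEJ18, CEL23] and of tolerance to crashes [CEFGPR26]. Those works do not bound the multiplicity of the rarest state. The closest work to ours is [MS16]. We know of no earlier lower bound on the symmetry of counting whose constant is independent of $x$, and of no earlier determination of the optimal constant.

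Executions that avoid interactions between two rare states are central to the time lower bounds of [CCDS14, BDS17]. The latter paper proves that predicates that are not *eventually constant* need linear time. The class of predicates in Section 3.2 is a variant of theirs, and Appendix A borrows their method of comparing executions along an increasing sequence of inputs.

Whether all nodes can move from an initial state to a final state, in every large population, is the *cut-off problem* [HS20, BER21]. Our track in Section 3.1 is a system of this kind, with an added constraint on multiplicities. Lemma 2 and the last part of Appendix A are instances of the reachability theory of continuous Petri nets [FH15, BER21], and we include their short proofs. Backing up a protocol that may fail by one that is always correct is a standard device; see [AAE08].

## 2 Preliminaries

We use the model of [MS16]. A protocol $\mathcal A$ has a finite input alphabet $X$, a finite set of states $Q$, an input function $I:X\to Q$, an output function $O:Q\to\{0,1\}$, and a transition function $\delta:Q^2\to Q^2$. An *input* is a nonzero vector $N\in\mathbb N^X$. A *configuration* is a vector $c\in\mathbb N^Q$ of multiplicities, and its *support* is the set of states present.

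In one *step*, the scheduler chooses any nonempty set of disjoint ordered pairs of nodes, and $\delta$ is applied to each pair. The first node of a pair is the *initiator* and the second is the *responder*. We write $c\leadsto c'$ if $c'$ is reachable from $c$ in zero or more steps. Reachability is additive: $c_1\leadsto c_1'$ and $c_2\leadsto c_2'$ imply $c_1+c_2\leadsto c_1'+c_2'$. Let $e_q$ be the unit vector of $q$. The *effect* of a rule $\tau:(a,b)\to(a',b')$ is $\Delta_\tau=e_{a'}+e_{b'}-e_a-e_b$.

A configuration is *stable with output $o$* if all nodes output $o$ in every configuration reachable from it. A protocol *stably computes* a predicate $p$ if every fair execution on every input $N$ reaches a stable configuration with output $p(N)$. Equivalently, such a configuration is reachable from every configuration that is reachable on input $N$.

The *symmetry* $s(c)$ of a configuration is its least nonzero entry. The symmetry of a finite execution is the least symmetry of its configurations.

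**Definition ([MS16]).** The symmetry $s(\mathcal A,c_0)$ of $\mathcal A$ on an initial configuration $c_0$ is the largest symmetry of an execution from $c_0$ to a stable configuration. The *symmetry of $\mathcal A$* is the function
$$s(\mathcal A,N_{min})=\min\{s(\mathcal A,c_0):c_0\text{ is initial and }s(c_0)=N_{min}\}.$$

The first basic fact is the observation behind the parity theorem of [MS16].

**Lemma 1.** *For every protocol there is a constant $\kappa$ with the following property. If $c$ is stable and $s(c)\ge\kappa$, then every configuration with the same support is stable with the same output.*

*Proof.* For each $S\subseteq Q$ and each state $q$ that can be produced from some configuration supported within $S$, fix one such configuration. Let $\kappa$ be the largest of their sizes. If $c$ has support $S$ and $s(c)\ge\kappa$, then $c$ contains all the configurations fixed for $S$. So every such $q$ can be produced from $c$, and it has the output of $c$. ∎

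**Lemma 2.** *Let $c,c'$ be nonnegative rational vectors with $c'-c=\sum_\tau z_\tau\Delta_\tau$, where all $z_\tau\ge0$. Suppose that every rule in the sum has its left-hand states in the support of $c$ and its right-hand states in the support of $c'$. Then $Mc\leadsto Mc'$, using only these rules, for some integer $M\ge1$, and hence for all its multiples.*

*Proof.* The $z_\tau$ can be chosen rational, and after scaling we may assume that $c,c',z$ are integral. Take $M\ge\max\{1,2\sum z_\tau\}$. For $0\le i<M$, we claim that $(M-i)c+ic'$ has enough nodes to apply every $\tau$ exactly $z_\tau$ times simultaneously. A state in both supports has multiplicity at least $M$, which is enough. A state $q$ in the support of $c$ alone is produced by none of the rules, so exactly $c[q]$ copies are needed, and these are available. The result is $(M-i-1)c+(i+1)c'$. ∎

## 3 Symmetry That Can Be Achieved

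We begin with a single group of identical nodes that has to certify that it is large. We then use this construction to compute predicates.

### 3.1 A Basic Case: Certifying That a Group Is Large

Fix an even integer $j\ge2$. The *track* (Protocol 1) has two *lanes*. The lanes share the states $\iota,\alpha,\beta$, and each has its own copy of all other states. All nodes start in $\iota$.

---

**Protocol 1** *Track*

States of a lane: $a_i,a'_i$ for $0\le i\le j$; $\;b_i,b'_i$ for $-1\le i\le j$; and $A,B,C,D,E,F$.

Some of these names denote the same state: $b_0=\iota$, $\;b_j=C$, $\;b'_j=D$, and, in lane 1 only, $D=A$.

Final states of a lane: $a'_0,\ b'_{-1},\ b'_0$.

- *Start:* $(\iota,\iota)\to(\alpha,\beta)$.
- *Fork:* $(\alpha,\beta)\to(a_0,b_{-1})$ of lane 1, and $(\beta,\alpha)\to(a_0,b_{-1})$ of lane 2.
- *Expand $i$*, for $0\le i<j$: the first rule is $(a_i,b_{i-1})\to(a_{i+1},b_{i+1})$. The second rule is $(b_{i-1},a_i)\to(a_{i+1},a_{i+1})$ for even $i$, and $(b_{i-1},a_i)\to(b_{i+1},b_{i+1})$ for odd $i$.
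- *Enter:* $(a_j,b_{j-1})\to(A,B)$.
- *Gate of lane 1:* $(A,B)\to(E,E)$, $\;(B,B)\to(A,F)$, $\;(C,C)\to(E,F)$, $\;(A,C)\to(E,E)$.
- *Gate of lane 2:* $(A,A)\to(D,E)$, $\;(B,B)\to(D,F)$, $\;(A,C)\to(D,F)$, $\;(B,C)\to(E,E)$, $\;(C,C)\to(E,E)$, and the *solo rule* $C\to E$.
- *Leave:* $(E,F)\to(a'_j,b'_{j-1})$.
- *Contract $i$*, for $j>i\ge0$: $(q,q')\to(a'_i,b'_{i-1})$ for all $q,q'\in\{a'_{i+1},b'_{i+1}\}$.

---

No ordered pair is the left-hand side of two rules. The solo rule moves a single node; in Section 3.2 its partner will be a node outside the group.

Order the states of a lane by the stage at which they are first produced, with $\iota$ first and $B$ before $A$. Every rule moves each of its nodes strictly forward. Hence no node enters a state twice, and only finitely many rules can be applied in any execution.

**Lemma 3.** *If a group of $m\ge1$ nodes starts in $\iota$ and all its nodes reach final states, then $m\ge2^j$.*

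*Proof.* Suppose that $m<2^j$, and fix a lane. We use throughout that every node that enters a non-final state also leaves it.

For $0\le i\le j$, let $T_i$ count the applications of rules that consume $a_i$. Each of these also consumes one $b_{i-1}$. Let $T_{j+1}$ count the nodes that enter $b_j=C$. For $0\le i<j$, exactly $T_{i+1}$ nodes enter $a_{i+1}$ and exactly $T_{i+2}$ enter $b_{i+1}$. All of them come from *Expand $i$*. Therefore
$$T_{i+1}+T_{i+2}=2T_i,\qquad\text{that is,}\qquad T_{i+2}-T_{i+1}=-2(T_{i+1}-T_i).$$
So $2^j$ divides $T_{j+1}-T_j$. Both numbers lie in $[0,m]$, and hence they have a common value $T$.

Similarly, for $0\le i\le j$, let $T'_i$ count the applications of rules with right-hand side $(a'_i,b'_{i-1})$. Let $T'_{j+1}$ count the nodes that leave $b'_j=D$ by *Contract $j-1$*. Counting the nodes consumed by *Contract $i$* gives $T'_{i+1}+T'_{i+2}=2T'_i$. As before, $T'_j$ and $T'_{j+1}$ have a common value $T'$.

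The total effect of the gate rules is thus
$$T'(e_D+e_E+e_F)-T(e_A+e_B+e_C).$$
Since the rules preserve the number of nodes, $T'=T$. Assign weights to states as follows.

| | $A$ | $B$ | $C$ | $D$ | $E$ | $F$ |
|---|---|---|---|---|---|---|
| lane 1 | 0 | 4 | 5 | 0 | 2 | 8 |
| lane 2 | 0 | 2 | 4 | −3 | 3 | 7 |

No gate rule increases the total weight. But the effect above increases it by $10T-9T=T$ in lane 1, and by $7T-6T=T$ in lane 2. Hence $T=0$, and then every $T'_i$ is zero. So no node reaches a final state of either lane, a contradiction. ∎

**Lemma 4.** *Let $n\ge208\cdot2^j$. A group of $n$ nodes can go from $\iota$ to final states*

1. *through lane 1, with symmetry greater than $5n/16-2^j$;*
2. *through lane 2, with symmetry greater than $7n/22-2^j$, using the solo rule once if $n$ is odd and never if $n$ is even.*

*Proof.* Let $R=5$ for lane 1 and $R=7$ for lane 2. Let $d_0$ be the least integer with $d_0\equiv n\pmod3$ and $2^jd_0\ge n/(3R+1)$. For $0\le i\le j+1$, put
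$$d_i=(-2)^id_0,\qquad t_i=(n-d_i)/3.$$
These are integers, and $t_{i+1}=t_i+d_i$ and $t_{i+2}=t_i-d_i$. Write $d=d_j$ and $t=t_j$. Then every $t_i$ is at least $t$. From
$$\frac n{3R+1}\le d<\frac n{3R+1}+3\cdot2^j$$
and $n\ge208\cdot2^j$ we get $13d\le n\le(3R+1)d$. Consequently
$$4d\le t\le Rd,\qquad t>\frac{Rn}{3R+1}-2^j.$$
We give a schedule in which every state present has multiplicity at least $t$.

*Expansion.* Apply *Start* $t_0$ times in one step, and the chosen *Fork* $t_0$ times in the next. For $i=0$, the states $(a_i,b_{i-1},b_i)$ now have multiplicities $(t_i,t_i,t_{i+1})$. To pass from $i$ to $i+1$ in one step, apply the first rule of *Expand $i$* exactly $t_i-|d_i|$ times and the second $|d_i|$ times. This empties $a_i$ and $b_{i-1}$. It creates $t_i+d_i=t_{i+1}$ copies of $a_{i+1}$ and $t_i-d_i=t_{i+2}$ copies of $b_{i+1}$. After $j$ such steps, one step of *Enter* gives $(A,B,C)$ the multiplicities $(t,t,t+d)$.

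*The gate.* In one step, apply the gate rules the following numbers of times.

| lane 1 | times | lane 2 | times |
|---|---|---|---|
| $(A,B)\to(E,E)$ | $t-4d$ | $(A,A)\to(D,E)$ | $d$ |
| $(B,B)\to(A,F)$ | $2d$ | $(B,B)\to(D,F)$ | $2d$ |
| $(C,C)\to(E,F)$ | $t-2d$ | $(A,C)\to(D,F)$ | $t-2d$ |
| $(A,C)\to(E,E)$ | $5d-t$ | $(B,C)\to(E,E)$ | $t-4d$ |
| | | $(C,C)\to(E,E)$ | $\lfloor(7d-t)/2\rfloor$ |
| | | $C\to E$ | $(7d-t)\bmod2$ |

All these numbers are nonnegative, and $7d-t\equiv3t+d=n\pmod2$. In lane 1 the step uses all the $B$s and $C$s, and $d$ of the $A$s. In lane 2 it uses every node. In both lanes it leaves $(D,E,F)$ with multiplicities $(t+d,t,t)$.

*Contraction.* One step of *Leave* gives $(a'_i,b'_{i-1},b'_i)$ the multiplicities $(t_i,t_i,t_{i+1})$ for $i=j$. To pass from $i+1$ to $i$, match up the $t_{i+1}+t_{i+2}=2t_i$ nodes in $a'_{i+1}$ and $b'_{i+1}$ arbitrarily and apply *Contract $i$*. At $i=0$ all nodes are in final states. ∎

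### 3.2 A General Positive Result

**Definition.** A predicate $p$ is *support-determined from $K$* if there is a function $\hat p$ on the nonempty subsets of $X$ such that $p(N)=\hat p(\operatorname{supp}N)$ whenever all nonzero entries of $N$ are at least $K$.

For example, the counting predicate $N_1\ge x$ over $X=\{0,1\}$ is support-determined from $x$. So is every predicate $\sum a_iN_i\ge x$ with positive integer coefficients. The condition covers all predicates for which our question makes sense.

**Proposition 5.** *If $\mathcal A$ stably computes $p$ and $s(\mathcal A,N_{min})\to\infty$, then $p$ is support-determined from some $K$.* (The proof is in Appendix A.)

**Theorem 6.** *Let $p$ be stably computable and support-determined from $K$. Let $j\ge2$ be even with $2^j\ge K$. Then some protocol $\mathcal A$ stably computes $p$ and satisfies*
$$s(\mathcal A,N_{min})\ge\lfloor\theta(N_{min})N_{min}\rfloor-2^j\qquad\text{for all }N_{min}\ge208\cdot2^j.$$

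*Proof.* Let $\mathcal B$ be any protocol that stably computes $p$. In Protocol 2, the nodes with a given input symbol form a group, and each group runs its own track. Any unplanned interaction makes the nodes fall back on $\mathcal B$.

---

**Protocol 2** *Track-with-Fallback*

There are three kinds of states:

- *running* states $(\sigma,q)$, with $\sigma\in X$ and $q$ a non-final track state, which output $O_{\mathcal B}(I_{\mathcal B}(\sigma))$;
- *finished* states $(\sigma,q,Z)$, with $q$ a final track state and $\sigma\in Z\subseteq X$, which output $\hat p(Z)$;
- *fallback* states, which are the states of $\mathcal B$ with their outputs.

The input function is $I(\sigma)=(\sigma,\iota)$. The transitions are as follows.

1. Two running nodes with the same symbol apply a two-node track rule, if their ordered pair of track states has one. A node of symbol $\sigma$ that finishes sets $Z=\{\sigma\}$.
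2. An initiator in state $C$ of lane 2 applies the solo rule if the responder is a running or finished node with a different symbol. The responder is unchanged.
3. If both nodes are finished, the responder adds the initiator's symbol to its set $Z$.
4. Two fallback nodes interact as in $\mathcal B$.
5. In every other case, each of the two nodes that is running or finished moves to $I_{\mathcal B}(\sigma)$, where $\sigma$ is its own symbol.

---

*Correctness.* A population of one node has the same output as in $\mathcal B$. Let $c$ be reachable on an input $N$ with at least two nodes. We show that $c$ can reach a stable configuration with output $p(N)$.

Suppose that $c$ contains a fallback node. By transition 5, this node can turn all others into fallback nodes. The resulting configuration is reachable in $\mathcal B$ on input $N$, as one sees by replaying only the transitions of type 4. From there $\mathcal B$ can stabilize correctly.

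Suppose that $c$ contains no fallback node, so that none has ever existed. Apply transitions 1 and 2 for as long as possible. If a running node remains, any interaction involving it is of type 5, and we are in the previous case. Otherwise every group has completed its track. By Lemma 3, every nonzero entry of $N$ is at least $2^j\ge K$. Transition 3 can now make every set $Z$ equal to $\operatorname{supp}N$. After that no interaction changes any state, and all nodes output $\hat p(\operatorname{supp}N)=p(N)$.

*Symmetry.* Let $k=\lfloor\theta(N_{min})N_{min}\rfloor-2^j$. If only one symbol is present, apply Lemma 4 with lane 1 for odd $N_{min}$ and lane 2 for even $N_{min}$. If several symbols are present, send the groups through lane 2 one after another. When the solo rule is needed, a node of another group serves as the responder. In both cases all nodes finish, and the symmetry stays at least $k$.

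It remains to spread the symbols. Consider each symbol $\sigma$ that is present, and each occupied state whose set $Z$ lacks $\sigma$. Divide the nodes of that state into batches of size between $k$ and $2k-1$. The group of $\sigma$ has at least $N_{min}\ge2k$ nodes, so it can inform one whole batch per step without changing its own states. Every nonzero multiplicity therefore stays at least $k$ until the configuration is stable. ∎

**Corollary 7.** *Every predicate that can be stably computed with symmetry tending to infinity can be stably computed with symmetry $\theta(N_{min})N_{min}-O(1)$. For $N_1\ge x$, one can achieve symmetry at least $\lfloor\theta(N_{min})N_{min}\rfloor-4x$ for all $N_{min}\ge832x$.*

*Proof.* Combine Proposition 5 and Theorem 6. For counting, choose an even $j\ge2$ with $x\le2^j\le4x$. ∎

**Remark.** For a fixed alphabet, Protocol 2 adds only $O(j)$ states to those of $\mathcal B$. For counting to $x$, this is $O(\log x)$ additional states.

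## 4 Symmetry That Cannot Be Achieved

We now show that both constants are optimal, however many states a protocol has and however long its executions are.

### 4.1 Rounding a Step

Call a probability distribution $y$ on a set $S$ *balanced* if all its entries exceed $5/16$. This forces $|S|\le3$. Its *rounding* $\rho(y)$ is the uniform distribution on $S$, with one exception. If $|S|=2$ and the smaller entry is below $7/16$, then $\rho(y)$ replaces the smaller entry by $1/3$ and the larger by $2/3$. The balanced distributions on $S$ with a given rounding form a convex set that contains this rounding.

Let $\mathbb A_S$ be the affine space of vectors in $\mathbb R^S$ with sum 1. Its *grid points* are the vectors $(e_a+e_b)/2$ with $a,b\in S$. A grid point is a *corner* if $a=b$ and a *midpoint* otherwise. A *grid hyperplane* is a hyperplane of $\mathbb A_S\times\mathbb A_{S'}$ that is affinely spanned by pairs of grid points.

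The next lemma is the source of the two constants. It concerns only the geometry of two simplices.

**Lemma 8.** *Let $y,y'$ be balanced distributions on $S,S'$, and let $H$ be a grid hyperplane containing $(y,y')$. Suppose that $H$ contains a pair of corners, or that all entries of $y$ and $y'$ exceed $7/22$. Then $H$ contains $(\rho(y),\rho(y'))$.* (The proof is in Appendix B.)

**Lemma 9.** *There is an absolute constant $M$ with the following property. If, in any protocol, a configuration $c$ on $n$ nodes goes to $c'$ in one step, and $s(c),s(c')>\theta(n)n$, then*
$$M\rho(c/n)\leadsto M\rho(c'/n).$$

*Proof.* Let $S,S'$ be the two supports. Put $y=c/n$, $y'=c'/n$ and $r=(\rho(y),\rho(y'))$. Each rule $(a,b)\to(a',b')$ used in the step gives a *rule point*
$$\big((e_a+e_b)/2,\ (e_{a'}+e_{b'})/2\big).$$
Each state $q$ of an unmatched node gives an *idle point* $(e_q,e_q)$.

Let $\mathcal K$ be the set of affine combinations of these points in which the rule points have nonnegative coefficients. The idle points may have coefficients of either sign. Then $\mathcal K$ is a closed convex polyhedron. It contains $(y,y')$: give weight $2/n$ to each interaction and $1/n$ to each unmatched node.

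We claim that $r\in\mathcal K$. Suppose not, and let $w$ be the last point of $\mathcal K$ on the segment from $(y,y')$ to $r$. All entries of $w$ exceed $\theta(n)$, and its two components round to those of $r$.

Fix a representation of $w$ as a point of $\mathcal K$. Let $G$ consist of all idle points and of the rule points with positive coefficients. If $r$ were in the affine hull of $G$, then $w+\varepsilon(r-w)$ would be in $\mathcal K$ for small $\varepsilon>0$. So this hull misses $r$.

Enlarge $G$ to a maximal set of pairs of grid points whose affine hull $H$ misses $r$. By maximality, every pair of grid points lies in the affine hull of $H\cup\{r\}$. These pairs span the whole space, so $H$ is a grid hyperplane. It contains $w$. If $n$ is odd, some node is unmatched, and $H$ contains a pair of corners. If $n$ is even, all entries of $w$ exceed $7/22$. In both cases Lemma 8 gives $r\in H$, a contradiction.

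Thus $r\in\mathcal K$. Subtracting the first component from the second cancels the idle points. It shows that $\rho(y')-\rho(y)$ is a nonnegative combination of the effects of the rules used. By Lemma 2, some multiple of $\rho(y)$ reaches the same multiple of $\rho(y')$ by these rules.

The multiple can be chosen to depend only on $\rho(y)$, $\rho(y')$ and the set of rules used. These data involve at most six states, so up to renaming there are finitely many possibilities over all protocols. Let $M$ be a common multiple for all of them. ∎

### 4.2 The Optimal Symmetry of Counting

Write $n\sigma$ for the input in which all $n$ nodes have symbol $\sigma$. Let $M$ be the constant of Lemma 9.

**Theorem 10.** *Let $\mathcal A$ stably compute $p$, and let $\sigma\in X$. For all sufficiently large $n$, if the symmetry of $\mathcal A$ on input $n\sigma$ exceeds $\theta(n)n$, then $p(n\sigma)=p(M\sigma)$.*

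*Proof.* Take $n$ with $5n/16\ge\kappa$, where $\kappa$ is given by Lemma 1. Let $c_0,\dots,c_\ell$ be an execution on input $n\sigma$ that ends in a stable configuration and has symmetry above $\theta(n)n$. By Lemma 9,
$$M\rho(c_0/n)\leadsto M\rho(c_1/n)\leadsto\dots\leadsto M\rho(c_\ell/n).$$
The first configuration in this chain is the initial configuration of $M\sigma$. The last has the same support as $c_\ell$, so by Lemma 1 it is stable with output $p(n\sigma)$. Since $\mathcal A$ is correct on $M\sigma$, the two values agree. ∎

**Corollary 11.** *Let $x>M$. Every protocol that stably computes $N_1\ge x$ has symmetry at most $\theta(N_{min})N_{min}$ for all sufficiently large $N_{min}$. Some protocol attains this bound up to an additive $4x+1$ for all $N_{min}\ge832x$.*

*Proof.* Give all $n=N_{min}\ge x$ nodes input 1. The predicate is true on this input and false on $M$ nodes. Now apply Theorem 10 for the upper bound and Corollary 7 for the lower bound. ∎

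**Remark.** Michail and Spirakis also raise the stricter requirement that symmetry be maintained after stability [MS16, footnote 3]. The schedules in Theorem 6 end in configurations that no interaction changes. So Corollaries 7 and 11 hold under that requirement too.

## 5 Further Research

We have not computed the constant $M$. It would be interesting to find the least threshold for which $5/16$ is optimal, and the optimal constants for the finitely many smaller thresholds.

Our upper bound uses inputs with a single symbol. When at least two symbols are present, the proof of Theorem 6 achieves $7/22$ regardless of parity. Closer cooperation between the groups might achieve more.

The protocols for counting in [MS16] have a *disseminating* state, which settles the answer as soon as one node reaches it. Our certificate is different, since it is valid only when all nodes have finished. What constant is possible with a disseminating state, and with how many states?

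Finally, our protocol distinguishes the initiator from the responder, and our upper bound relies on interactions having two participants. Changing either assumption may change the constants.

# APPENDIX

## A Proof of Proposition 5

**Proposition 5.** *If $\mathcal A$ stably computes $p$ and $s(\mathcal A,N_{min})\to\infty$, then $p$ is support-determined from some $K$.*

*Proof.* Suppose not. Then there is a support $Z\subseteq X$ such that, for every $K$, the predicate is non-constant on the inputs with support $Z$ and all nonzero entries at least $K$. These inputs form a connected grid, so two adjacent ones have different values. Passing to a subsequence, we obtain a symbol $\sigma\in Z$ and two families of inputs, $N^{(i)}$ and $N^{(i)}+e_\sigma$. Their entries on $Z$ tend to infinity, and $p$ is 0 on one family and 1 on the other.

For each of these inputs choose an execution to stability, so that the symmetries tend to infinity. Pass to a common subsequence on which, in each family:

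- the set $P$ of states that ever occur and the support $S$ of the last configuration are fixed;
- the input entries on $Z$ and the last multiplicities on $S$ are strictly increasing;
- the number of applications of each rule is either constant or strictly increasing.

Call the rules with increasing counts *heavy*. They involve only states of $P$.

Let $N$ be the second input of the subsequence minus the first. It is the same for both families. Let $c$ be its initial configuration. Fix one family, with output $o$. Subtracting its first execution from its second gives a configuration $c'$ with support $S$ and
$$c'-c=\sum_{\tau\text{ heavy}}z_\tau\Delta_\tau,\qquad\text{with all }z_\tau>0.$$

Take a member of the family whose symmetry exceeds twice the total number of applications of non-heavy rules. In its execution, a state that is not initially present first appears with so many copies that some heavy rule must produce it in that step. The left-hand states of this rule appeared earlier. By induction on the time of first appearance, every state of $P$ can be produced from a multiple of $c$ by heavy rules. Adding these executions gives $\lambda c\leadsto g$ by heavy rules, where $g$ has support $P$.

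Apply the same argument to the reversed execution and the reversed rules. It gives $g'\leadsto\lambda'c'$ by heavy rules, where $g'$ has support $P$.

For a large integer $h$, the configurations $g+(h-\lambda)c$ and $g'+(h-\lambda')c'$ both have support $P$. Their difference is
$$h(c'-c)-(g-\lambda c)-(\lambda'c'-g').$$
Since all $z_\tau$ are positive, this is a nonnegative combination of effects of heavy rules. Lemma 2 therefore gives an integer $L\ge1$ with
$$Lhc\ \leadsto\ L\big(g+(h-\lambda)c\big)\ \leadsto\ L\big(g'+(h-\lambda')c'\big)\ \leadsto\ Lhc'.$$
By Lemma 1, every configuration with support $S$ is stable with output $o$. Hence $p(kN)=o$ for every positive multiple $k$ of $Lh$.

The other family gives the opposite value on all positive multiples of some other integer. A common multiple gives a contradiction. ∎

## B Proof of Lemma 8

**Lemma 8.** *Let $y,y'$ be balanced distributions on $S,S'$, and let $H$ be a grid hyperplane containing $(y,y')$. Suppose that $H$ contains a pair of corners, or that all entries of $y$ and $y'$ exceed $7/22$. Then $H$ contains $(\rho(y),\rho(y'))$.*

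*Proof.* Write the equation of $H$ as $u\cdot y=v\cdot y'$, with $u\in\mathbb R^S$ and $v\in\mathbb R^{S'}$. We may exchange the two sides, and we may apply one invertible affine map of $\mathbb R$ to all entries of $u$ and $v$. Write $\Sigma u$ for the sum of the entries of $u$. The *value* of $u$ at a point $P$ is $u\cdot P$.

Suppose first that $v$ is constant. Then $H$ constrains only $y$, through a hyperplane of $\mathbb A_S$ spanned by grid points. Such a hyperplane has the form $y_a=0$, or $y_a=y_b$, or, when $|S|=3$, $y_a=1/2$. A balanced $y$ can satisfy only $y_a=y_b$, and rounding preserves this equation. The case of constant $u$ is symmetric.

From now on neither vector is constant. So $|S|,|S'|\ge2$, and $H$ projects onto each of $\mathbb A_S$ and $\mathbb A_{S'}$.

We will need the following list. Suppose that a triple takes the values $f,g,h$, in some order, at three non-collinear grid points of a triangle. Up to permuting its entries and permuting $f,g,h$, it has one of these forms.

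| | the three points | triple | sum |
|---|---|---|---|
| (a) | three corners | $(f,\,g,\,h)$ | $f+g+h$ |
| (b) | two corners and a midpoint | $(f,\,g,\,2h-g)$ | $f+2h$ |
| (c) | a corner and both adjacent midpoints | $(f,\,2g-f,\,2h-f)$ | $2g+2h-f$ |
| (d) | a corner, an adjacent midpoint and the opposite midpoint | $(f,\,2g-f,\,2h-2g+f)$ | $f+2h$ |
| (e) | three midpoints | $(g+h-f,\,f+h-g,\,f+g-h)$ | $f+g+h$ |

### B.1 Two states on each side

Let $\xi,\eta$ be the first entries of $y,y'$. Then $H$ is a line through two points of $\{0,\frac12,1\}^2$, parallel to neither axis. The symmetries of the square commute with rounding. Up to these symmetries, the line is $\eta=\xi$, or $\eta=\xi+\frac12$, or $\xi=2\eta$.

Rounding preserves the first equation. The second has no balanced solution. The third forces $\xi>5/8$ and $\eta<11/32$, so the rounded point is $(2/3,1/3)$, which is on the line.

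### B.2 Three states and two states

Let $|S|=3$ and $|S'|=2$. Normalize $v=(2,0)$, so that the equation is $u\cdot y=2\eta$. Then $u$ takes values in $\{0,1,2\}$ at three non-collinear grid points. By (a)–(e), $u$ is integral and has the following properties.

- If $\Sigma u\le2$, then $\max u\le4$. Indeed, an entry above 4 occurs only in (d) with $h=2$, where the sum is at least 4.
- If $\Sigma u=3$, then $\max u\le3$. Indeed, this sum forces $f=h=1$ in (b) and (d), and $f=1$ in (c). In (a) and (e), no entry exceeds the sum.
- Replacing every entry $u_a$ by $2-u_a$ shows that $\Sigma u=3$ implies $\min u\ge-1$, and that $\Sigma u\ge4$ implies $\min u\ge-2$.

Since all entries of $y$ exceed $5/16$ and $u$ is not constant,
$$5\,\Sigma u+\min u<32\eta<5\,\Sigma u+\max u.$$
Balance of $y'$ gives $10<32\eta<22$. This excludes $\Sigma u\le1$ and $\Sigma u\ge5$. For $\Sigma u=2,3,4$ we get, respectively,
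$$\eta<\tfrac7{16},\qquad\tfrac7{16}<\eta<\tfrac9{16},\qquad\eta>\tfrac9{16}.$$
In each case $\eta$ rounds to $\Sigma u/6$. As $u\cdot\rho(y)=\Sigma u/3$, the rounded point is on $H$.

### B.3 Three states on each side

Both roundings are uniform, so we must show that $\Sigma u=\Sigma v$. Suppose not, and name the triples so that $\Sigma u<\Sigma v$. Define their *ratio* as
$$\mathcal R=\frac{\max u-\min v}{\Sigma v-\Sigma u}.$$
The ratio is invariant under common affine maps; a decreasing map exchanges the roles of the two triples. If all entries of $y,y'$ exceed $\theta$, then
$$\theta\,\Sigma v+(1-3\theta)\min v<v\cdot y'=u\cdot y<\theta\,\Sigma u+(1-3\theta)\max u.$$
So $\mathcal R>\theta/(1-3\theta)$. Balance gives $\mathcal R>5$, and entries above $7/22$ give $\mathcal R>7$.

**Claim.** *Either $\mathcal R\le5$, or, up to a common affine map and the order of entries, the triples are $(-4,0,6)$ and $(-1,1,3)$.*

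The claim proves the lemma. The exceptional triples have ratio exactly 7. They also have no entry in common, so their hyperplane contains no pair of corners. Thus they are excluded under either hypothesis.

To prove the claim, choose four affinely independent pairs of grid points $(P_i,P'_i)$ spanning $H$. Put $s_i=u\cdot P_i=v\cdot P'_i$. The points $P_i$ span a plane, so they satisfy an affine dependency that is unique up to scaling. The same holds for the $P'_i$. The two dependencies are not proportional, because the pairs are independent. The numbers $s_i$ satisfy both dependencies, and they are not all equal.

Up to order and scaling, the possible dependencies are these.

| type | the four points | coefficients |
|---|---|---|
| repetition | two of the points coincide | $(1,-1,0,0)$ |
| line | two corners, their midpoint, and another point | $(1,1,-2,0)$ |
| parallelogram | a corner and all three midpoints | $(1,1,-1,-1)$ |
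| trapezoid | two corners and the midpoints of the other two sides | $(1,-1,2,-2)$ |

We distinguish cases by the number of distinct values among the $s_i$.

**Two values.** Normalize them to $0,1$. By (a)–(e), both triples have integer entries in $[-2,3]$. Hence $\mathcal R\le5$.

**Three values.** Say $s_1=s_2$. One of $P_1,P_2$ lies off the line through $P_3,P_4$, and likewise for the $P'_i$. So both triples have one of the forms (a)–(e), with $f,g,h$ equal to the three values in some order.

At least one dependency is not proportional to $(1,-1,0,0)$. Adding its first two coefficients gives a nonzero affine relation among three distinct numbers. No coefficient of this relation can be zero. By the table, up to order and sign, it is $(1,1,-2)$ or $(1,2,-3)$, and the latter arises only from a trapezoid.

In the first case, normalize the values to $0,1,2$. Substituting their permutations into (a)–(e) gives the following ranges.

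| sum | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| least possible entry | −2 | −3 | −2 | −1 | −2 | −1 | 0 |
| greatest possible entry | 2 | 3 | 4 | 3 | 4 | 5 | 4 |

Consecutive sums give $\mathcal R\le5$. Sums that differ by at least 2 give $\mathcal R\le8/2$.

In the second case, normalize the values to $0,1,3$. On the trapezoid side, two corners have values 1 and 3, and the midpoint between the first of them and the third corner has value 0. That triple is therefore $(-1,1,3)$, with sum 3.

By (a)–(e), the other triple has integer entries in $[-5,7]$. If its sum differs from 3 by at least 2, then $\mathcal R\le8/2$. Otherwise it is one of the following.

| triple | form | sum | ratio with $(-1,1,3)$ |
|---|---|---|---|
| $(0,1,3)$ | (a) | 4 | 3 |
| $(-2,2,4)$ | (e) | 4 | 5 |
| $(-1,0,3)$ | (b) | 2 | 4 |
| $(-4,0,6)$ | (d) | 2 | 7 |

The last row is the exception in the claim.

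**Four values.** Let $\gamma_1,\gamma_2,\gamma_3>0$ be the gaps between the sorted values. A repetition is impossible. So the two dependencies give two different equations from this list:

- line: $\gamma_1=\gamma_2$, $\;\gamma_2=\gamma_3$, $\;\gamma_1=\gamma_2+\gamma_3$, $\;\gamma_3=\gamma_1+\gamma_2$;
- parallelogram: $\gamma_1=\gamma_3$;
- trapezoid: $\gamma_1=2\gamma_3$, $\;\gamma_3=2\gamma_1$, $\;\gamma_1=\gamma_2+2\gamma_3$, $\;\gamma_3=\gamma_2+2\gamma_1$, $\;\gamma_2=\gamma_1+\gamma_3$.

We solve these up to scaling and reversal. If two adjacent gaps are equal, say $\gamma_1=\gamma_2$, a second equation gives $(1,1,1)$, $(1,1,2)$, $(1,1,3)$ or $(2,2,1)$.

Suppose that no two adjacent gaps are equal. Three of the equations force $\gamma_1>\gamma_3$. The only two of them that are compatible force $\gamma_2=\gamma_3$. The situation for $\gamma_1<\gamma_3$ is symmetric. So one of our two equations must be $\gamma_2=\gamma_1+\gamma_3$, and the gaps are $(1,2,1)$ or $(2,3,1)$.

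Each equation determines a short list of triples.

- A line with corner values $f,g$ and fourth value $h$ gives $(f,g,h)$, $(f,g,2h-f)$ or $(f,g,2h-g)$.
- A parallelogram gives $(f,2g-f,2h-f)$. Here the corner value $f$ may be any of the four values, and $g,h$ are the values on the diagonal that avoids the corner.
- A trapezoid with corner values $f<g$ and smaller midpoint value $h$ gives $(f,g,2h-f)$.

The following table lists all the resulting triples, with their sums as subscripts. For a given set of values, $u$ and $v$ come from two different rows. The last column gives the largest ratio over all such choices with unequal sums.

| values | equation | triples | largest ratio |
|---|---|---|---|
| $0,1,2,3$ | $\gamma_1=\gamma_2$ | $(0,2,3)_5,\ (0,2,4)_6,\ (0,2,6)_8$ | 5 |
| | $\gamma_2=\gamma_3$ | $(-3,1,3)_1,\ (-1,1,3)_3,\ (0,1,3)_4$ | |
| | $\gamma_1=\gamma_3$ | $(-1,1,3)_3,\ (-2,2,4)_4,\ (-1,1,5)_5,\ (0,2,4)_6$ | |
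| $0,1,2,4$ | $\gamma_1=\gamma_2$ | $(0,2,4)_6,\ (0,2,6)_8,\ (0,2,8)_{10}$ | 4 |
| | $\gamma_3=\gamma_1+\gamma_2$ | $(-2,0,4)_2,\ (0,1,4)_5,\ (0,2,4)_6$ | |
| | $\gamma_3=2\gamma_1$ | $(-2,2,4)_4$ | |
| $0,1,2,5$ | $\gamma_1=\gamma_2$ | $(0,2,5)_7,\ (0,2,8)_{10},\ (0,2,10)_{12}$ | 5/2 |
| | $\gamma_3=\gamma_2+2\gamma_1$ | $(-1,1,5)_5$ | |
| $0,2,4,5$ | $\gamma_1=\gamma_2$ | $(0,4,5)_9,\ (0,4,6)_{10},\ (0,4,10)_{14}$ | 5 |
| | $\gamma_1=2\gamma_3$ | $(0,2,8)_{10}$ | |
| $0,1,3,4$ | $\gamma_1=\gamma_3$ | $(-2,2,4)_4,\ (-3,3,5)_5,\ (-1,1,7)_7,\ (0,2,6)_8$ | 5 |
| | $\gamma_2=\gamma_1+\gamma_3$ | $(0,2,4)_6$ | |
| $0,2,5,6$ | $\gamma_1=2\gamma_3$ | $(0,2,10)_{12}$ | 3 |
| | $\gamma_2=\gamma_1+\gamma_3$ | $(0,4,6)_{10}$ | |

In every case $\mathcal R\le5$. This proves the claim and the lemma. ∎

**Remark.** The two gates of Protocol 1 are extremal cases of this analysis. The weights of lane 1 are the triples $(0,4,5)$ and $(0,2,8)$, which have ratio 5 and share the entry 0. The weights of lane 2 are the exceptional triples, transformed by $w\mapsto3-w$.
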